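\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learned Transport Costs Make Distributionally Robust Optimization Optimal, and Fixed Ambiguity Sets Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) returns a decision and an upper confidence bound on its risk. We determine how conservative such a bound must be, for every convex loss and every convex set of prior knowledge. The answer is the minimax excess risk plus a modulus of continuity of the optimal value. It is attained by Wasserstein DRO with an explicit radius and a one-dimensional transport cost built from a pre-trained predictor. For $n$ observations and failure probability $\alpha\le1/n$, this holds up to a universal constant and a factor two in the sample size, in every dimension. Learning the ambiguity set is also necessary. Under bounded likelihood ratios, a convex ambiguity set fixed in advance can match the best $n$-sample procedure using order $n+n^2/\log(1/\alpha)$ observations. In a least-squares transfer problem it needs that many, whatever transport cost, divergence or regularizer is used. Thus, uniformly over models, fixed DRO is optimal only when the failure probability is exponentially small.
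\end{abstract}

\section{Introduction}
A decision fitted to a small sample usually looks better on that sample than it is. Distributionally robust optimization (DRO) guards against this by minimizing the worst expected loss over an ambiguity set around the empirical measure. For a suitable radius, the optimal value is a \emph{certificate}: with high probability it bounds the true risk of the selected decision. Wasserstein DRO (WDRO), in which the ambiguity set is an optimal transport ball, is a standard example.

Such certificates are often very pessimistic, and the decisions are shrunk too far toward zero. \citet{wang2025} proposed to let a pre-trained predictor shape the transport cost. They reformulated the resulting problems as shrinkage estimators, and left statistical guarantees and the choice of radius open. Their proposal raises two general questions. Can a learned cost remove all avoidable conservativeness? Could a well-designed ambiguity set, fixed in advance and applied to the pooled source and target data, do equally well?

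We show that the first answer is yes and the second is no. The comparison is in finite samples and against all procedures that issue valid certificates. We also find the exact worst-case order of the price of fixing the ambiguity set, which is nearly a squaring of the sample size.

\subsection{Related Works}
\subsubsection{Wasserstein DRO}
Radii and guarantees for WDRO are given by \citet{mek2018}, \citet{bkm2019}, \citet{gao2023} and \citet{birrell2026}. The search for the least conservative valid certificate was formulated by \citet{vanparys2021}. They proved that a relative entropy ball is optimal when the sample space is fixed, the sample size tends to infinity, and the failure probability decays exponentially. Other asymptotic regimes and data processes are treated by \citet{lam2019}, \citet{bennouna2021} and \citet{sutter2024}. We study the finite-sample problem, where the dimension may be much larger than the sample size.

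Transport costs were learned from data by \citet{bkmz2019}. \citet{hong2021} learn the shape of an uncertainty set on one subsample and its size on another. The closest construction to ours is that of \citet{schuurmans2023}, who constrain the ambiguity set only along the loss of a decision fitted on held-out data. The idea of splitting the sample and guarding one direction comes from these works. Our contribution is to prove that some direction is always minimax optimal, and that fixed sets are not. Table~\ref{tab} summarizes the comparison.

\subsubsection{Transfer Learning and Minimax Theory}
\citet{li2022}, \citet{tian2023} and \citet{chakraborty2026} study the estimation error of transfer learning in specific models. Certificates also require inference about the optimal value. For a \emph{linear} functional on a convex model, estimation and confidence intervals are governed by a modulus of continuity \citep{donoho1991,low1997}, and optimal estimators arise from convex duality \citep{juditsky2009,polyanskiy2019}. We adapt that duality to the optimal value, which is concave. \citet{chen2024} bound the complexity of convex models by a modulus term times a covering term. Our upper bound for fixed ambiguity sets has a similar product structure.

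\begin{table}[ht]
\caption{Guarantees for data-driven ambiguity sets.}\label{tab}
\centering\small
\begin{tabular}{lccc}
\toprule
 & \makecell{Finite-sample\\certificate} & \makecell{Learned\\ambiguity set} & \makecell{Optimal among\\all certificates}\\
\midrule
This work & $\checkmark$ & $\checkmark$ & up to constants\\
\citet{mek2018} & $\checkmark$ & & \\
\citet{vanparys2021} & $\checkmark$ & & asymptotically\\
\citet{schuurmans2023} & $\checkmark$ & $\checkmark$ & \\
\citet{wang2025} & & $\checkmark$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
\textbf{Optimality:} We characterize the minimax conservativeness of certificates and attain it by WDRO with a learned cost (Proposition~\ref{prop:lower}, Theorem~\ref{thm:guided} and Corollary~\ref{cor:opt}). \textbf{Necessity:} We prove matching upper and lower bounds on the price of a fixed ambiguity set (Theorems~\ref{thm:fixed} and~\ref{thm:sep}). \textbf{Instance-wise comparison:} Given more data, DRO matches any valid procedure at every instance simultaneously (Theorem~\ref{thm:point}). \textbf{Technicalities:} The cost is found by applying convex duality at a posterior mean. The lower bound splits an informative sample into two parts, neither of which supports a nontrivial certificate.

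The following example illustrates the separation.
\begin{example}
Consider least squares with $d$ features, where the source coefficient $\theta$ and the target coefficient $\beta^*$ satisfy $0\le\beta^*\le\theta$ and $\|\theta\|_1\le1$. For the design of Section~\ref{sec:sep}, order $\log(d/\alpha)$ source rows and $\log(1/\alpha)$ target rows suffice to certify any fixed accuracy. A DRO model with a fixed convex ambiguity set needs order $\log d$ target rows, however many source rows it receives.
\end{example}

\subsection{Notations \& Organizations}
We write $Pf$ for the mean of $f$ under $P$, $\PN$ for the empirical measure of $N$ observations, and $x_+=\max\{x,0\}$. Throughout,
\[
0<\alpha\le 1/32,\qquad a=\log(1/\alpha).
\]
All priors are finitely supported. Section~\ref{sec:pre} sets up the problem and gives the general lower bound. Section~\ref{sec:main} contains the optimality results and Section~\ref{sec:sep} the separation. Proofs are in the appendix.

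\section{Preliminaries}\label{sec:pre}
\subsection{Optimal Transport Cost}
Observations lie in a finite set $\Z$. No constant depends on its size, and Remark~\ref{rem:cont} covers continuous data. For a cost $c\ge0$, let $\D_c(P,Q)$ be the minimum of $\E\, c(Z,Z')$ over couplings of $P$ and $Q$. A \emph{feature} is a function $f:\Z\to[-1,1]$. It defines the cost
\[
c_f(z,z')=|f(z)-f(z')|.
\]
The knowledge term $|\theta^\top(x-u)|$ of \citet{wang2025} has this form, up to scale, with $f$ linear. The quantity $\D_{c_f}$ is the $1$-Wasserstein distance between the laws of $f$, so
\begin{equation}\label{eq:w1}
|Pf-Qf|\le\D_{c_f}(P,Q)=\int_0^1\Big(|(P-Q)(f>t)|+|(P-Q)(f<-t)|\Big)\,dt.
\end{equation}

\subsection{Data-Driven Optimization with Convex Knowledge}
The unknown instance $\xi$ lies in a known set $\K$, and the decision $\beta$ lies in a set $\B$. Both are compact convex subsets of normed spaces. The observations are i.i.d.\ with law $P_\xi$, which is continuous and affine in $\xi$. The risk $L(\beta,\xi)$ is continuous, convex in $\beta$ and affine in $\xi$. The optimal value
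\[
v(\xi)=\min_{\beta\in\B}L(\beta,\xi)
\]
is then continuous and concave.

In transfer learning, $\xi$ lists the laws of the target and of the sources. An observation is a row with its population label, the label being drawn with known proportions. The risk is the expected squared, logistic or hinge loss under the target law, which need not be sampled at all. Transport constraints between populations, density ratio bounds and moment constraints all give convex sets $\K$.

A \emph{rule} maps $N$ observations, possibly at random, to a decision $\hat\beta$ and a certificate $\hat v\in[-\infty,\infty]$. It is \emph{valid} if
\[
\Pr\nolimits_\xi\big(L(\hat\beta,\xi)>\hat v\big)\le\alpha\quad\text{for all }\xi\in\K.
\]
Its \emph{conservativeness} is $\sup_{\xi}\E_\xi(\hat v-v(\xi))_+$. This measures both the excess risk of the decision and the slack in the bound. Let $\Con_N(\alpha)$ be the infimum of the conservativeness over all valid rules.

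\subsection{A Lower Bound for All Rules}
Let $\Delta(P,Q)=\sum_z (P(z)-Q(z))^2/(P(z)+Q(z))$, with $0/0=0$. This divergence is jointly convex, is at most $2$, and is within a factor two of $\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Define
\begin{align*}
\Reg_N&=\inf_{\hat\beta}\sup_{\xi\in\K}\E_\xi\big[L(\hat\beta,\xi)-v(\xi)\big],\\
\omega(t)&=\max\big\{v(\xi')-v(\xi):\ \xi,\xi'\in\K,\ \Delta(P_\xi,P_{\xi'})\le t\big\}.
\end{align*}
The first is the minimax excess risk when no certificate is required. The second involves only pairs of instances.

\begin{prop}[Lower Bound]\label{prop:lower}
We have $\omega(a/N)\le4\,\Con_N(\alpha)$. If $\alpha\le1/N$, then also $\Reg_N\le13\,\Con_N(\alpha)$.
\end{prop}

\section{Optimality of Knowledge-Guided Wasserstein DRO}\label{sec:main}
\subsection{Learned Transport Cost}
Put $\rho=\log(N/\alpha)/N$. For a feature $f$, intersect the knowledge with a Wasserstein ball around the empirical measure:
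\begin{equation}\tag{WDRO}\label{eq:wdro}
\U_f=\big\{\xi'\in\K:\ \D_{c_f}(P_{\xi'},\PN)\le \PN f^2+7\rho\big\},\qquad
\hat v=\min_{\beta\in\B}\ \sup_{\xi'\in\U_f}L(\beta,\xi').
\end{equation}
The decision $\hat\beta$ is any minimizer. We use $\sup\emptyset=-\infty$, so an empty ambiguity set counts as a failure.

\begin{theorem}[WDRO Guided by a Pre-Trained Predictor]\label{thm:guided}
\leavevmode
\begin{enumerate}
\item[(i)] The rule \eqref{eq:wdro} is valid for every feature $f$ that is independent of the sample.
\item[(ii)] Let $\hat\theta$ be a pre-trained decision, independent of the sample, with values in a finite subset of $\B$. Its law may depend on $\xi$ in any given way. There is a map $\hat\theta\mapsto f$ such that, for every $\xi\in\K$,
\[
\E_\xi\big(\hat v-v(\xi)\big)_+\le\E_\xi\big[L(\hat\theta,\xi)-v(\xi)\big]+31\,\omega(\rho).
\]
\end{enumerate}
\end{theorem}

By (i), a misleading source cannot invalidate the certificate, and the radius needs no tuning. By (ii), the certificate inherits the accuracy of $\hat\theta$ at each instance, with leading constant one. This includes any adaptivity of $\hat\theta$ to sparsity or to an unknown set of useful sources. Taking $\hat\theta$ to be minimax gives the characterization.

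\begin{corollary}[Minimax Optimality]\label{cor:opt}
Let $\alpha\le1/N$. A cost can be learned from $N$ observations so that \eqref{eq:wdro}, run on $N$ further observations, is valid and has conservativeness at most $261\,\Con_N(\alpha)$. Moreover,
\[
\Con_N(\alpha)\ge\frac{\Reg_N+\omega(a/N)}{17},\qquad \Con_{2N}(\alpha)\le\Reg_N+62\,\omega(a/N).
\]
\end{corollary}

\begin{remark}
For a bounded loss that is observed on the data, ordinary hold-out validation gives an overhead of order $\sqrt{a/N}$. This can be far above $\omega(a/N)$, and hold-out validation is unavailable without target labels. The optimal feature is in general neither linear nor equal to the loss of $\hat\theta$. It solves the convex program in Lemma~\ref{lem:guide}, which can be exponentially large. We make no claim about running time.
\end{remark}

\begin{remark}\label{rem:cont}
Corollary~\ref{cor:opt} holds on any measurable space $\Z$, up to an arbitrarily small additive error, if $\xi\mapsto P_\xi$ is continuous in total variation. The proof of Proposition~\ref{prop:lower} bounds $\omega$ and all Bayes excess risks without using finiteness. The densities form a compact subset of some $L^1$ space, so they are uniformly approximated by their averages over the cells of a finite partition. Observing only the cell therefore raises the Bayes excess risks by arbitrarily little. The same is true of $\omega$, which is right-continuous by compactness. The finite result then applies.
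\end{remark}

\subsection{Fixed Ambiguity Sets}
A \emph{fixed DRO model} assigns an ambiguity set $\U(P)$ to each distribution $P$ on $\Z$, so that the graph $\{(\xi',P):\xi'\in\U(P)\}$ is convex. Its certificate is $V(\PN)$, where
\[
V(P)=\inf_{\beta\in\B}\sup_{\xi'\in\U(P)}L(\beta,\xi').
\]
Balls of a prescribed radius for any transport cost, $\phi$-divergence or integral probability metric have convex graphs. So do their intersections with each other and with $\K$. For each $\beta$ the inner supremum is concave in $P$, so $V$ is concave. It remains concave if a regularizer is added, or if the ambiguity set contains distributions outside $\K$.

Let $\Lambda$ be a number such that $P_\xi\le\Lambda\nu$ for all $\xi\in\K$ and some probability measure $\nu$. One can always take $\Lambda=|\Z|$. For binary labels and known covariate laws one can take $\Lambda=2$.

\begin{theorem}[Price of a Fixed Ambiguity Set]\label{thm:fixed}
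Let $\alpha\le1/n$ and
\[
N_0\ge n+\frac{n^2\log\Lambda}{\log(1/\alpha)}.
\]
There is a fixed DRO model that, at every sample size $N\ge N_0$, is valid and has conservativeness at most $57\,\Con_n(\alpha)$.
\end{theorem}

If $\Lambda$ is bounded and $\alpha=e^{-cn}$, then $N_0=O(n)$ suffices. For polynomially small $\alpha$ the threshold is nearly $n^2$. Section~\ref{sec:sep} shows that this cannot be improved.

\subsection{Instance-Wise Comparison}
A competing rule may be much less conservative at some instances than in the worst case. DRO can reproduce this behavior too.

\begin{theorem}[Domination of Any Valid Rule]\label{thm:point}
Suppose $0\le L\le1$, and let $\tilde v\in[0,1]$ be the certificate of any valid rule based on $n$ observations. Let $0<\epsilon\le1/2$, and let $M\ge n^2\log\Lambda/(\epsilon a)$ be a positive integer. Then
\[
\E_\xi\big(\hat v-v(\xi)\big)_+\le\E_\xi\big[\tilde v-v(\xi)\big]+62\epsilon+\sqrt\alpha\qquad\text{for every }\xi\in\K
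\]
holds for each of the following valid rules:
\begin{enumerate}
\item[(i)] \eqref{eq:wdro} with a suitable cost learned from $M$ additional observations, provided that $\rho\le\epsilon^2a/n$;
\item[(ii)] a suitable fixed DRO model, at every sample size $N\ge\epsilon^{-2}n(1+M\log\Lambda/a)$.
\end{enumerate}
\end{theorem}

For $\alpha=e^{-cn}$ and fixed $c,\epsilon,\Lambda$, all these sample sizes can be taken to be $O(n)$. This is a dimension-free, finite-sample counterpart of the theorem of \citet{vanparys2021}. Unlike their relative entropy ball, our ambiguity set depends on the competing rule.

\section{Necessity of Guidance in Linear Regression}\label{sec:sep}
Let $d=2^k$, and let $X\in\{\pm1\}^d$ be a uniformly chosen row of a Hadamard matrix, so that $\E XX^\top=I_d$. Independently of $X$, a row comes from the target with probability $\tau\in(0,1/2]$ and otherwise from the source. Its origin is observed. The label $Y\in\{\pm1\}$ has conditional mean $\theta^\top X$ in the source and $\beta^{*\top}X$ in the target. For a signal strength $s\in(0,1]$, the knowledge is
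\[
\K=\big\{(\theta,\beta^*):\ 0\le\beta_j^*\le\theta_j\text{ for all }j,\ \ \|\theta\|_1\le s\big\}.
\]
Take $\B=[-1,1]^d$ and the squared loss on the target. Then $\Lambda=2$ is admissible, and
\[
L(\beta,\xi)=1-2\beta^\top\beta^*+\|\beta\|_2^2,\qquad v(\xi)=1-\|\beta^*\|_2^2.
\]
The lower bound needs only that $V$ be \emph{quasi-concave}, meaning that its value at a mixture of two distributions is at least the smaller of the two values. We call $V$ valid at sample size $m$ if $V(\mathbb P_m)$ is the certificate of some valid rule.

\begin{theorem}[Separation]\label{thm:sep}
\leavevmode
\begin{enumerate}
\item[(i)] For each $r\in(0,1)$ there is a constant $C(r)$ such that $\Con_n(\alpha)\le rs^2$ whenever $n\ge C(r)(k+a/\tau)/s^2$.
\item[(ii)] Let $24\le N\le k/(2\tau s^2)$, and let $V$ be quasi-concave and valid at the sample sizes in $[N/4,3N/4]$. Then for some $j$, at the instance $\theta=\beta^*=se_j/2$,
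\[
\Pr\big(V(\PN)\ge1\big)\ge1/2.
\]
In particular, the conservativeness of $V(\PN)$ is at least $s^2/8$.
\item[(iii)] Fix $k,\tau,\alpha$ and put $s^2=k/(2\tau N)$. For all large $N$, the conclusion of (ii) holds for every quasi-concave $V$ that is valid at the single sample size $N$.
\end{enumerate}
\end{theorem}

\textbf{Sharpness of Theorem~\ref{thm:fixed}.} Take $s=1$, $r=1/500$, $k$ large, $n=\lceil3C(r)k\rceil$, $e^{-k}\le\alpha\le1/n$ and $\tau=a/(2k)$. Part (i) gives $57\,\Con_n(\alpha)<1/8$. By part (ii) with $N=\lfloor k^2/a\rfloor$, any fixed model with the guarantee of Theorem~\ref{thm:fixed} has $N_0>\lfloor k^2/a\rfloor/4$. This is of order $n+n^2/\log(1/\alpha)$.

\textbf{Designing for one sample size.} In part (iii), the sample size required in part (i) is $2C(r)(\tau+a/k)N$. This is an arbitrarily small fraction of $N$ when $\tau$ is small and $k$ is large. The loss of efficiency is thus unbounded even if the cost and the radius are redesigned for each $N$. The theorem does not cover radii selected by cross-validation, which are themselves learned.

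\textbf{Shrinkage to zero.} Suppose the ambiguity set keeps the labels in $\{\pm1\}$, as the costs of \citet{wang2025} do. Then $\beta=0$ has worst-case loss exactly $1$. On the event in part (ii), the null predictor therefore solves the DRO problem. The proof uses validity only at instances with $\beta^*=0$, so it also applies to the smaller collinear model $\beta^*=\kappa\theta$ with $0\le\kappa\le1$.

\section{Conclusion}
Under convex knowledge, the unavoidable conservativeness of a certificate is the minimax excess risk plus a modulus of the optimal value. A Wasserstein ball with one learned feature attains it. An ambiguity set fixed in advance can require nearly the square of the sample size. It remains open to compute an optimal feature efficiently in structured models, and to decide when linear features suffice.

\appendix
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
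\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A\arabic{theorem}}

\section{Proof of the General Lower Bound}
\begin{lemma}\label{lem:mod}
For $t>0$ and $\xi,\xi'\in\K$,
\[
v(\xi')-v(\xi)\le\big(1+\Delta(P_\xi,P_{\xi'})/t\big)\,\omega(t).
\]
Also $\omega(2t)\le2\omega(t)$.
\end{lemma}
\begin{proof}
Cut the segment from $\xi$ to $\xi'$ into $m=\max\{1,\lceil\Delta(P_\xi,P_{\xi'})/t\rceil\}$ equal pieces. The pair of laws at the ends of a piece equals $\frac1m(P_\xi,P_{\xi'})+(1-\frac1m)(Q,Q)$ for some law $Q$. By joint convexity its divergence is at most $t$. Hence $v(\xi')-v(\xi)\le m\,\omega(t)$, which gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Fix a valid rule with finite conservativeness $C$, and put $t=a/N$. Let $\xi,\xi'$ attain $\omega(t)$, and let $\xi''$ be their midpoint. Concavity gives $v(\xi'')-v(\xi)\ge\omega(t)/2$. Also
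\[
\chi^2(P_\xi\|P_{\xi''})=\tfrac12\Delta(P_\xi,P_{\xi'})\le t/2.
\]
The event $A=\{\hat v<v(\xi'')\}$ has probability at most $\alpha$ under $\xi''$. By Cauchy--Schwarz,
\[
\Pr\nolimits_\xi(A)\le\big(\alpha(1+t/2)^N\big)^{1/2}\le\alpha^{1/4}\le1/2.
\]
Thus $C\ge\omega(t)/4$.

For the second claim, apply Theorem~\ref{thm:fan} to the maps $\Z^N\to\B$ and the priors on $\K$. Since $L$ is affine in $\xi$,
\begin{equation}\label{eq:bayes}
\Reg_N=\sup_{\text{priors}}\E\big[v(\bar\xi)-v(\xi)\big],\qquad \bar\xi=\E[\xi\mid Z_1,\dots,Z_N],
\end{equation}
and a deterministic minimax rule exists.

Fix a prior and let $S=\{L(\hat\beta,\xi)\le\hat v\}$. Condition on the data and on the randomness of the rule. Let $p$ be the conditional probability of $S^c$, so that $\E p\le\alpha$. When $p<1$, let $\xi_S$ be the conditional mean of $\xi$ given also $S$. Then
\[
v(\xi_S)\le L(\hat\beta,\xi_S)\le\hat v,\qquad \Delta(P_{\bar\xi},P_{\xi_S})\le2p,
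\]
where the second bound uses joint convexity. Lemma~\ref{lem:mod} now gives
\[
v(\bar\xi)-v(\xi)\le
\begin{cases}
(\hat v-v(\xi))_++(1+2p/t)\,\omega(t)&\text{on }S,\\
(1+2/t)\,\omega(t)&\text{on }S^c.
\end{cases}
\]
Take expectations and use $\alpha/t\le1/a\le1/2$. This yields
\[
\Reg_N\le C+(1+4\alpha/t)\,\omega(t)\le C+3\omega(t)\le13C.\qedhere
\]
\end{proof}

\section{Proof of Results on Optimality}
\begin{lemma}\label{lem:conc}
Let $f$ be a feature, let the sample be drawn from $P$, and put $T_f=Pf-\PN(f+f^2)$. Then
\begin{enumerate}
\item[(i)] $\Pr\big(\D_{c_f}(P,\PN)>\PN f^2+7\rho\big)\le\alpha$;
\item[(ii)] $\E e^{N_0T_f/2}\le1$ for $0<N_0\le N$, and $\E(T_f)_+\le1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $W=\D_{c_f}(P,\PN)$, $\sigma^2=Pf^2$ and $p_\pm(t)=P(\pm f>t)$. As in \citet{bobkov2019}, formula \eqref{eq:w1} gives $\E W\le\sum_\pm\int_0^1\sqrt{p_\pm(t)/N}\,dt$. The range $t\le N^{-1/2}$ contributes at most $2/N$. On the rest use $\sqrt{p/N}\le tp/2+1/(2tN)$. We obtain
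\[
\E W\le\frac{\sigma^2}4+\frac{2+\frac12\log N}{N}.
\]
Replacing one observation $z$ by $z'$ changes $NW$ by at most $|f(z)-f(z')|$. The Doob martingale differences of $NW$ are therefore bounded by $2$ and have conditional variance at most $\sigma^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{N(W-\E W)/4}\le e^{N\sigma^2/16}.
\]
Since $e^{-y}\le1-y/2$ on $[0,1]$, we also have $\E e^{-N\PN f^2}\le e^{-N\sigma^2/2}$. Put $x=\log(2/\alpha)$. By Markov's inequality, with probability at least $1-\alpha$,
\[
W\le\E W+\frac{\sigma^2}4+\frac{4x}N\qquad\text{and}\qquad\frac{\sigma^2}2\le\PN f^2+\frac xN.
\]
The claim follows because $2+\frac12\log N+5x\le7\log(N/\alpha)$.

(ii) Apply $e^{y-y^2}\le1+y$, which holds for $y\ge-1/2$, to $y=-f/2$. It gives $Pe^{-(f+f^2)/2}\le e^{-Pf/2}$, so $\E e^{NT_f/2}\le1$. Jensen's inequality extends this to $N_0\le N$. Finally, $y_+\le e^{y-1}$ gives $\E(T_f)_+\le2/(eN)$.
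\end{proof}

For $\gamma\ge0$ define
\begin{align*}
b(f)&=\max_{\xi'\in\K}\big\{v(\xi')-4\gamma P_{\xi'}f\big\},\\
G(f,\xi)&=b(f)+4\gamma P_\xi(f+f^2),\\
v_\gamma(\xi)&=\max_{\xi'\in\K}\big\{v(\xi')-\gamma\Delta(P_\xi,P_{\xi'})\big\}.
\end{align*}
The function $G$ is continuous, convex in $f$ and affine in $\xi$. The function $v_\gamma$ is concave, being a partial maximum of a jointly concave function. By Lemma~\ref{lem:mod},
\begin{equation}\label{eq:env}
v_\gamma\le v+\omega(t)\qquad\text{when }\gamma=\omega(t)/t.
\end{equation}

\begin{lemma}[Existence of Guidance]\label{lem:guide}
Let $U$ take finitely many values, with a law depending on $\xi$. Let $g:\K\to\mathbb R$ satisfy $\E\, v_\gamma(\E[\xi\mid U])\le\E\, g(\xi)$ for every prior. Then there are features $(f_u)$ such that $\E_\xi G(f_U,\xi)\le g(\xi)$ for every $\xi\in\K$.
\end{lemma}
\begin{proof}
Given laws $P,Q$, the feature $f=(Q-P)/(2(P+Q))$ satisfies $(P-Q)f=-\Delta(P,Q)/2$ and $Pf^2\le\Delta(P,Q)/4$. By Theorem~\ref{thm:fan},
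\[
\min_fG(f,\xi)=\sup_{\xi'}\min_f\big\{v(\xi')+4\gamma\big[(P_\xi-P_{\xi'})f+P_\xi f^2\big]\big\}\le v_\gamma(\xi).
\]
Apply Theorem~\ref{thm:fan} again, now to the families $(f_u)$ and the priors. Since $G$ is affine in $\xi$ and posterior means lie in $\K$,
\[
\min_{(f_u)}\sup_{\xi}\big\{\E_\xi G(f_U,\xi)-g(\xi)\big\}
=\sup_{\text{priors}}\E\Big[\min_fG\big(f,\E[\xi\mid U]\big)-g(\xi)\Big]\le0.\qedhere
\]
\end{proof}

\begin{lemma}[From Guidance to DRO]\label{lem:dro}
Let $(f_u)$ be as in Lemma~\ref{lem:guide}.
\begin{enumerate}
\item[(i)] If $U$ is independent of the sample, then \eqref{eq:wdro} with $f=f_U$ satisfies
\[
\E_\xi(\hat v-v(\xi))_+\le g(\xi)-v(\xi)+30\gamma\rho.
\]
\item[(ii)] If $U\sim P_\xi^{\otimes M}$ and $N_0>0$, then some fixed DRO model is valid at every $N\ge N_0$ and satisfies
\[
\E_\xi(\hat v-v(\xi))_+\le g(\xi)-v(\xi)+10\gamma\,\frac{M\log\Lambda+a}{N_0}.
\]
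\end{enumerate}
\end{lemma}
\begin{proof}
Both ambiguity sets below are compact and convex. By Theorem~\ref{thm:fan}, $\hat v$ is the supremum of $v$ over the ambiguity set. For any integrable $H\ge\hat v$ we have
\begin{equation}\label{eq:pos}
\E(\hat v-v(\xi))_+\le\E H-v(\xi)+\E(v(\xi)-H)_+.
\end{equation}
The definition of $b$ gives
\begin{equation}\label{eq:maj}
v(\xi')\le b(f)+4\gamma P_{\xi'}f\qquad\text{for all }\xi'\in\K.
\end{equation}

(i) By \eqref{eq:w1} and \eqref{eq:maj}, we may take $H=b(f)+4\gamma[\PN(f+f^2)+7\rho]$. Then $\E H\le g(\xi)+28\gamma\rho$. Using \eqref{eq:maj} at $\xi$ gives $v(\xi)-H\le4\gamma T_f$. By Lemma~\ref{lem:conc}, the last term in \eqref{eq:pos} is at most $4\gamma/N\le2\gamma\rho$.

(ii) We mix the constraints associated with all possible values of $U$, as in PAC-Bayesian analysis \citep{catoni2007}. Define
\[
\U(P)=\Big\{\xi'\in\K:\ \sum_{u\in\Z^M}\nu^{\otimes M}(u)\exp\Big(\frac{N_0}2\big[P_{\xi'}f_u-P(f_u+f_u^2)\big]\Big)\le\frac1\alpha\Big\}.
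\]
This map is fixed in advance and has a convex graph. For $N\ge N_0$, Lemma~\ref{lem:conc}(ii) and Markov's inequality give $\xi\in\U(\PN)$ with probability at least $1-\alpha$. The model is therefore valid.

Write $\langle\cdot\rangle$ for the average over $u\sim P_\xi^{\otimes M}$. Since $P_\xi^{\otimes M}\le\Lambda^M\nu^{\otimes M}$, Jensen's inequality shows that every $\xi'\in\U(\PN)$ satisfies
\[
\big\langle P_{\xi'}f_u-\PN(f_u+f_u^2)\big\rangle\le\eta,\qquad \eta=\frac{2(M\log\Lambda+a)}{N_0}.
\]
By \eqref{eq:maj}, we may take $H=\langle b(f_u)+4\gamma\PN(f_u+f_u^2)\rangle+4\gamma\eta$. Then $\E H\le g(\xi)+4\gamma\eta$ and $v(\xi)-H\le4\gamma\langle T_{f_u}\rangle$. The last term in \eqref{eq:pos} is at most $4\gamma/N\le\gamma\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:guided} and Corollary \ref{cor:opt}}]
By Lemma~\ref{lem:conc}(i), $\xi\in\U_f$ with probability at least $1-\alpha$. On this event $L(\hat\beta,\xi)\le\hat v$, which proves validity.

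Take $U=\hat\theta$ and $\gamma=\omega(\rho)/\rho$. For every prior,
\[
\E\, v(\E[\xi\mid U])\le\E\, L(\hat\theta,\E[\xi\mid U])=\E\, L(\hat\theta,\xi).
\]
By \eqref{eq:env}, Lemma~\ref{lem:guide} applies with $g(\xi)=\E_\xi L(\hat\theta,\xi)+\omega(\rho)$. Lemma~\ref{lem:dro}(i) completes the proof of the theorem.

For the corollary, let $\hat\theta$ be a deterministic minimax rule. Since $\alpha\le1/N$, we have $\rho\le2a/N$, and so $\omega(\rho)\le2\omega(a/N)$. The conservativeness is thus at most $\Reg_N+62\omega(a/N)$. The remaining claims follow from Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fixed}}]
Take $M=n$, $t=a/n$ and $\gamma=\omega(t)/t$. By \eqref{eq:bayes} and \eqref{eq:env}, Lemma~\ref{lem:guide} applies with $g=v+\Reg_n+\omega(t)$. The assumption on $N_0$ says that $(n\log\Lambda+a)/N_0\le t$. Lemma~\ref{lem:dro}(ii) and Proposition~\ref{prop:lower} bound the conservativeness by $\Reg_n+11\omega(t)\le57\,\Con_n(\alpha)$.
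\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:point}}]
We use the conditioning argument of \citet{montanari2008} and \citet{rt2012}. Fix a prior. Given the first $i$ observations, let $\bar\xi_i$ be the posterior mean, let $\Pi_i$ be the law of the next $n$ observations, and put $D_i=\KL(\Pi_i\|P_{\bar\xi_i}^{\otimes n})$.

Let $h_i$ be the conditional Shannon entropy of $Z_{i+1}$ given $Z_1,\dots,Z_i$. The chain rule gives $\E D_i=\sum_{j=0}^{n-1}(h_i-h_{i+j})$. Every $h_i$ lies between the entropy of $Z_1$ given $\xi$ and the entropy of $Z_1$. These differ by $I(\xi;Z_1)\le\log\Lambda$. Telescoping gives $\sum_{i=0}^{M-1}(h_i-h_{i+j})\le j\log\Lambda$. Hence some $i<M$ has
\[
\E D_i\le\frac{n^2\log\Lambda}{2M}\le\frac{\epsilon a}2.
\]

Condition on the first $i$ observations. For $\xi'\in\K$, put $\xi''=(1-\epsilon)\xi'+\epsilon\bar\xi_i$ and $\Delta=\Delta(P_{\bar\xi_i},P_{\xi'})$. Then $v(\xi'')\ge v(\xi')-\epsilon$. Since $P_{\xi''}\ge\epsilon(P_{\bar\xi_i}+P_{\xi'})$,
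\[
\KL(P_{\bar\xi_i}\|P_{\xi''})\le\chi^2(P_{\bar\xi_i}\|P_{\xi''})\le\Delta/\epsilon.
\]
Every one-dimensional marginal of $\Pi_i$ is $P_{\bar\xi_i}$, so $\KL(\Pi_i\|P_{\xi''}^{\otimes n})\le D_i+n\Delta/\epsilon$.

Run the given rule on the next $n$ observations. The event $A=\{\tilde v<v(\xi'')\}$ has probability at most $\alpha$ under $\xi''$. Apply \eqref{eq:dv} to $(a/2)\mathbf 1_A$ to get
\[
\frac a2\,\Pi_i(A)\le D_i+\frac{n\Delta}\epsilon+\sqrt\alpha.
\]
Also $\E_{\Pi_i}\tilde v\ge v(\xi'')-\Pi_i(A)$. Set $\gamma=2n/(a\epsilon)$ and maximize over $\xi'$:
\[
v_\gamma(\bar\xi_i)\le\E_{\Pi_i}\tilde v+\epsilon+2D_i/a+\sqrt\alpha.
\]
The posterior means form a martingale and $v_\gamma$ is concave. Therefore
\[
\E v_\gamma(\bar\xi_M)\le\E v_\gamma(\bar\xi_i)\le\E\tilde v+2\epsilon+\sqrt\alpha.
\]
Lemma~\ref{lem:guide} applies with $g(\xi)=\E_\xi\tilde v+2\epsilon+\sqrt\alpha$. The additional terms in parts (i) and (ii) of Lemma~\ref{lem:dro} are at most $60\epsilon$ and $20\epsilon$, respectively.
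\end{proof}

\section{Proof of Results in Regression}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:sep}(i)}]
Put $\eta=r/17$. Let $\tilde\theta$ and $\tilde\beta$ be the averages of $YX$ over the source and target rows, with empty averages set to zero. Select $J=\{j:\tilde\theta_j>2\eta s\}$. For $j\in J$, let $\hat\beta_j$ be $\tilde\beta_j$ clipped to $[0,s]$, and set the other coordinates to zero. Report
\[
\hat v=1-\|\hat\beta\|_2^2+4\eta s^2.
\]
Let $E$ be the event that $\|\tilde\theta-\theta\|_\infty\le\eta s$ and $|\tilde\beta_j-\beta_j^*|\le\eta s$ for all $j\in J$. The first condition implies $|J|\le1/\eta$, and $\beta_j^*\le3\eta s$ for $j\notin J$.

By Chernoff's bound, there are at least $n/4$ source rows and $\tau n/2$ target rows, except with probability $e^{-n/16}+e^{-\tau n/8}$. Given the origins of the rows, $J$ is independent of the target data. Hoeffding's inequality gives
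\[
\Pr(E^c)\le e^{-n/16}+e^{-\tau n/8}+2^{k+1}e^{-n\eta^2s^2/8}+\frac2\eta e^{-\tau n\eta^2s^2/4}\le\eta\alpha
\]
when $C(r)$ is large enough.

On $E$ we have $\|\hat\beta\|_1\le2s$, and hence $|2\hat\beta^\top(\hat\beta-\beta^*)|\le4\eta s^2$. Since $L(\hat\beta,\xi)=1-\|\hat\beta\|_2^2+2\hat\beta^\top(\hat\beta-\beta^*)$,
\[
L(\hat\beta,\xi)\le\hat v\le L(\hat\beta,\xi)+8\eta s^2.
\]
So the rule is valid. Still on $E$,
\[
L(\hat\beta,\xi)-v(\xi)=\|\hat\beta-\beta^*\|_2^2\le|J|\eta^2s^2+3\eta s\|\beta^*\|_1\le4\eta s^2.
\]
Outside $E$ we use $\hat v-v(\xi)\le5s^2$. The conservativeness is at most $12\eta s^2+5\eta s^2=rs^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sep}(ii) and (iii)}]
Let $P_0$, $S_j$, $T_j$ and $Q_j$ be the laws of one observation when $(\theta,\beta^*)$ equals
\[
(0,0),\qquad(se_j,0),\qquad(0,se_j),\qquad(se_j/2,\,se_j/2),
\]
respectively. Then $Q_j=(S_j+T_j)/2$. The first two pairs lie in $\K$ and have optimal value $1$. The last lies in $\K$ and has optimal value $1-s^2/4$. The third is outside $\K$, but we show that it cannot be detected when $j$ is unknown.

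The likelihood ratio of $T_j$ to $P_0$ is $1+sYX_j\mathbf 1_{\rm target}$. Under $P_0$, the product of the $i$th and $j$th ratios has mean $1+\tau s^2\mathbf 1_{i=j}$. For $m\le N$, the usual second moment calculation \citep{ingster2003} gives
\[
1+\chi^2\Big(\frac1d\sum_jT_j^{\otimes m}\,\Big\|\,P_0^{\otimes m}\Big)
=1+\frac{(1+\tau s^2)^m-1}d\le1+\frac{e^{k/2}}{2^k}\le2.
\]
Suppose $V$ is valid at sample size $m$. Validity at $S_j$, and validity at $P_0$ combined with Cauchy--Schwarz, yield
\begin{equation}\label{eq:parts}
S_j^{\otimes m}\big(V(\mathbb P_m)<1\big)\le\alpha,\qquad
\frac1d\sum_jT_j^{\otimes m}\big(V(\mathbb P_m)<1\big)\le\sqrt{2\alpha}\le\frac14.
\end{equation}

For (ii), choose $j$ uniformly. Generate a sample from $Q_j$ by drawing each observation from $S_j$ or $T_j$ according to a fair coin. Both subsamples have sizes in $[N/4,3N/4]$, except with probability $2e^{-N/8}\le1/10$. Condition on the coins and apply \eqref{eq:parts}. With probability at least $1-\frac1{10}-\frac1{32}-\frac14>\frac12$, the value of $V$ is at least $1$ at the empirical measures of both subsamples. The measure $\PN$ is a mixture of these two, so $V(\PN)\ge1$. Some $j$ has at least this average probability.

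For (iii), regard laws as vectors. Let $A$ be the count vector of $N$ observations from $Q_j$. Choose an integer vector $D_j=N(S_j-Q_j)+O(1)$ whose entries sum to zero. Since $s$ is of order $N^{-1/2}$, we have $D_j=O(\sqrt N)$. Also $Q_j,S_j,T_j$ all tend to $P_0$, which has positive entries on a fixed finite set.

For any sequence $P\to P_0$, Stirling's formula gives the multinomial probability of a count vector $x$ as
\[
(1+o(1))\,c(P_0)\,N^{-(|\Z|-1)/2}\exp\Big(-\sum_z\frac{(x_z-NP(z))^2}{2NP_0(z)}\Big),
\]
uniformly on $\|x-NP\|_2\le K\sqrt N$ for each fixed $K$. By Chebyshev's inequality, the mass outside this range is uniformly small when $K$ is large. It follows that $A+D_j$ is within $o(1)$ in total variation of the counts from $S_j^{\otimes N}$. Likewise, $A-D_j$ is within $o(1)$ of the counts from $T_j^{\otimes N}$.

Apply \eqref{eq:parts} with $m=N$ and average over $j$. With probability at least $1-\frac1{32}-\frac14-o(1)$, both $(A\pm D_j)/N$ are probability vectors at which $V\ge1$. Their midpoint is $\PN$, and quasi-concavity completes the proof.
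\end{proof}

\section{Useful Results on Convex Duality}
\begin{theorem}[Minimax Theorem, \citealp{fan1953}]\label{thm:fan}
Let $\mathcal X$ be a compact convex subset of a normed space, and let $\mathcal Y$ be a nonempty convex set. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and convex in $x$ and concave in $y$, then
\[
\min_x\sup_yF(x,y)=\sup_y\min_xF(x,y).
\]
\end{theorem}
We also use the Donsker--Varadhan inequality: for probability measures $P,Q$ and bounded measurable $h$,
\begin{equation}\label{eq:dv}
Ph\le\KL(P\|Q)+\log Qe^h.
\end{equation}

\end{document}
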